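\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[titletoc,title]{appendix}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bf Sharp well-posedness of the infimal convolution model\\[2pt] for mixed noise removal}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the total variation denoising model of Calatroni, De Los Reyes and Sch\"onlieb, whose data discrepancy is an infimal convolution with weights $\lambda_1,\lambda_2$. For salt \& pepper and Gaussian noise the energy is not strictly convex and can have many minimisers. We show that on convex domains, in any dimension, only jumps of the datum can cause this. The minimiser is unique for all weights if the datum is continuous, of class $W^{1,1}$ or $H^{1/2}$, or of bounded variation without jump part. On planar rectangles uniqueness persists for jumps of height up to $\lambda_1/(2\lambda_2)$, and this constant is optimal. For continuous data we obtain an explicit uniform stability estimate in the datum and in the weights. These results include the TV-$L^1$ model. Examples show that convexity cannot be dropped and that no positive jump height is admissible on all convex domains. For Gaussian and Poisson noise we identify the exact class of data for which the model has a unique solution.
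\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain and let $f\in L^1(\Omega)$ be an image degraded by two kinds of noise at once. The TV-IC model of Calatroni, De Los Reyes and Sch\"onlieb \cite{CDS} recovers a clean image $u$ and one of the two noise components, $v$, by solving
\begin{equation}\label{eq:TVIC}
\min_{u,v}\ \Bigl\{|Du|(\Omega)+\lambda_1\Phi_1(v)+\lambda_2\Phi_2(u,f-v)\Bigr\}.
\end{equation}
Here $|Du|(\Omega)$ is the total variation (TV), as in \cite{ROF}, and each $\Phi_i$ is the fidelity belonging to one noise distribution. The main analytical result of that paper, \cite[Theorem 4.1]{CDS}, asserts existence and uniqueness for $d=2$, with $v$ confined to an $L^2$ ball about $f$. It covers salt \& pepper and Gaussian noise for $f\in L^2(\Omega)$, and Gaussian and Poisson noise for $f\in L^\infty(\Omega)$. Uniqueness is attributed there to strict convexity.

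For the first mixture, however, the reduced fidelity is a Huber function, which is affine for large residuals. Calatroni and Papafitsoros \cite{CP} observed that minimisers exist for all $f\in L^1(\Omega)$ without the ball constraint, and they computed one-dimensional examples with infinitely many minimisers. The uniqueness assertion therefore needs an additional hypothesis. The only general one known to us is $\lambda_1/\lambda_2\ge2\|f\|_\infty$ \cite[Proposition 2.6]{CP}. Under it the impulsive component $v$ vanishes and the model reduces to TV-$L^2$.

The same difficulty is familiar from the TV-$L^1$ model, which is the case $\lambda_2=\infty$. Chan and Esedo\=glu \cite{CE} showed that, outside a countable set of weights, all minimisers have the same fidelity, and that the minimiser is then unique if $f$ is the indicator of a convex set. The geometry of the solutions is described in \cite{Allard,DAG}, and nonlocal analogues are given in \cite{BS}. Much more is known for strictly convex fidelities, where uniqueness is automatic. In that setting denoising creates no new jumps \cite{CCN07,Valkonen,CL}, and with the $L^2$ fidelity it preserves moduli of continuity on convex domains \cite{CCN11,Mercier,Porretta}. For the second mixture, existence and uniqueness without the ball constraint are stated in \cite{Toader}, for $L^2$ data, with a blurring operator and a normalisation of the mass.

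In this work we give sharp conditions under which the salt \& pepper-Gaussian model is well posed, with no restriction on the amplitude of the datum. On a convex domain in any dimension, a datum without jumps has exactly one solution, for \emph{every} $\lambda_1\in(0,\infty)$ and $\lambda_2\in(0,\infty]$. On a planar rectangle, any two solutions satisfy
\[
\|u_1-u_2\|_{L^\infty(\Omega)}\le\Bigl(j(f)-\frac{\lambda_1}{2\lambda_2}\Bigr)_+,
\]
where $j(f)$ is the height of the largest jump of $f$, and equality can occur. These two statements form Theorem \ref{thm:main}. For continuous data we also estimate the dependence of the solution on $(f,\lambda_1,\lambda_2)$ in the uniform norm. To our knowledge the uniqueness and stability results are new for TV-$L^1$ as well.

Several tools are borrowed. The reduction to prescribed curvature problems for the level sets follows \cite{CE,Allard,CCN07}. Elliptic regularisation followed by a two-point argument on a convex domain is the scheme of \cite{Mercier}. Moving the points at different speeds is a device from concavity maximum principles \cite{Korevaar,Kennington}, and a dimensional term like the one it produces here occurs in contraction estimates for diffusions \cite{Kuwada}. Our observation is that, with the Legendre transform of the integrand as penalty, this term survives the passage to the total variation. It gives a strict inequality exactly where the fidelity is affine, and so replaces strict convexity.

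\subsection{The reference classes of data}\label{sec:data}

We measure the discontinuities of $f$ in two ways, neither of which requires bounded variation.

\paragraph{Data without jumps} We call $f\in L^1(\Omega)$ \emph{jump-free} if, for every $\eps>0$,
\begin{equation}\label{eq:jumpfree}
\mathcal L^{2d}\bigl(\{(x,y)\in\Omega^2:\ |x-y|<R,\ |f(x)-f(y)|>\eps\}\bigr)=o(R^{d+1})\quad\text{as }R\to0.
\end{equation}
These functions form a vector space which is stable under truncation. For convex $\Omega$ it contains $C(\overline\Omega)$, the spaces $W^{1/p,p}(\Omega)$ for $1\le p<\infty$, and every $f\in BV(\Omega)$ whose jump set $J_f$ is $\Ha^{d-1}$-negligible. See Appendix \ref{app:jumpfree}.

\paragraph{Data with bounded jumps} For $x\in\overline\Omega$, let $f^\vee(x)$ be the infimum of those $t$ for which $\{y\in\Omega:f(y)>t\}$ has density zero at $x$, and let $f^\wedge:=-(-f)^\vee$. We set
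\[
j(f):=\inf\bigl\{\eta\ge0:\ f^\vee\le f^\wedge+\eta\ \ \Ha^{d-1}\text{-a.e. in }\overline\Omega\bigr\}\in[0,\infty].
\]
For $f\in BV(\Omega)$ this is the essential supremum of $|f^+-f^-|$ on $J_f$, by \cite[Theorems 3.78 and 3.87]{AFP}.

\paragraph{Organisation of the paper}
Section \ref{sec:model} sets up the two fidelities, and Section \ref{sec:twopoint} develops the two-point comparison principle. Well-posedness is proved in Section \ref{sec:wp}. Section \ref{sec:stab} contains the stability estimate and the resulting rates of convergence to the single noise models. Section \ref{sec:examples} tests the hypotheses and constants on explicit examples. Routine proofs are deferred to the appendices.

\section{The variational model}\label{sec:model}

We write $P(E)$ for the perimeter of $E$ relative to $\Omega$. For $h\in C(\overline\Omega)$ we put $\omega_h(r):=\sup\{|h(x)-h(y)|:|x-y|\le r\}$. This is a continuous function of $r$ when $\Omega$ is convex.

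\subsection{Salt \& pepper-Gaussian fidelity}

Let $0<\lambda_1<\infty$, $0<\lambda_2\le\infty$ and $\delta:=\lambda_1/\lambda_2$. Eliminating $v$ pointwise from \eqref{eq:TVIC} gives
\begin{equation}\label{eq:P}
\min_{u\in BV(\Omega)}\ |Du|(\Omega)+\int_\Omega\phi(f-u)\,dx,\qquad
\phi(\xi):=\min_{v\in\R}\Bigl\{\lambda_1|v|+\frac{\lambda_2}{2}(\xi-v)^2\Bigr\},
\end{equation}
where $\phi(\xi):=\lambda_1|\xi|$ if $\lambda_2=\infty$. The noise component is $v=\operatorname{sign}(f-u)(|f-u|-\delta)_+$, so it is unique as soon as $u$ is. Since $\phi$ is convex, Lipschitz and coercive, \eqref{eq:P} has a solution for every $f\in L^1(\Omega)$ by the direct method. We have $q\in\partial\phi(\xi)$ if and only if
\begin{equation}\label{eq:subdiff}
|q|\le\lambda_1,\qquad \xi\le q/\lambda_2\ \text{ if }q<\lambda_1,\qquad \xi\ge q/\lambda_2\ \text{ if }q>-\lambda_1 .
\end{equation}
We denote by $\beta$ the left derivative of $\phi$. A dilation of $\Omega$ normalises $\lambda_1$ to $1$ and changes neither $\delta$ nor $j(f)$.

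For $g\in L^\infty(\Omega)$ let $\G_g(E):=P(E)-\int_Eg\,dx$. The following facts are well known.

\begin{proposition}\label{prop:level}
\begin{enumerate}
\item[i)] Let $B:\R\to\R$ be convex and Lipschitz, with left derivative $B'_-$, and let $h\in L^1(\Omega)$. A function $u\in BV(\Omega)$ minimises $|Du|(\Omega)+\int_\Omega B(h-u)$ if and only if there is $q\in L^\infty(\Omega)$ such that $q\in\partial B(h-u)$ a.e. and $\int_\Omega qw\le|Dw|(\Omega)$ for all $w\in BV(\Omega)$, with equality for $w=u$. In that case, for every $t\in\R$, the set $\{u>t\}$ minimises $\G_g$ with $g=B'_-(h-t)$.
\item[ii)] If $E_i$ minimises $\G_{g_i}$ for $i=1,2$, then $\int_{E_2\setminus E_1}(g_1-g_2)\le0$. If moreover $g_2\le g_1$, then $g_1=g_2$ a.e. in $E_2\setminus E_1$, and $E_1\cup E_2$ minimises $\G_{g_1}$.
\end{enumerate}
The same holds with a flat torus in place of $\Omega$.
\end{proposition}

\begin{proof}
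See Appendix \ref{app:proofs}.
\end{proof}

\subsection{Gaussian-Poisson fidelity}

Here both weights are finite. For $w,u\ge0$, the Kullback--Leibler integrand is
\begin{equation}\label{eq:KL}
K(w,u):=u-w+w\log\frac wu=\sup_{p\in\R}\bigl\{pw-(e^p-1)u\bigr\},
\end{equation}
with $K(0,u)=u$, and $K(w,0)=\infty$ for $w>0$. It is convex and lower semicontinuous. Without the ball constraint the model is
\begin{equation}\label{eq:GP}
\min\Bigl\{|Du|(\Omega)+\frac{\lambda_1}2\|v\|_{L^2(\Omega)}^2+\lambda_2\int_\Omega K(f-v,u)\,dx\Bigr\},
\end{equation}
the minimum being taken over $u\in BV(\Omega)$ with $u\ge0$ and $v\in L^2(\Omega)$ with $v\le f$.

\section{A two-point comparison principle}\label{sec:twopoint}

Throughout this section $\Omega$ is convex. The ordinary maximum principle would give the next result with $0$ in place of the product term in \eqref{eq:hyp}. That would not suffice for \eqref{eq:P}, because $\beta$ is constant on half-lines.

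\begin{proposition}\label{prop:twopoint}
Let $h\in C(\overline\Omega)$, $r>0$ and $m\in\R$. Let $B_1,B_2:\R\to[0,\infty)$ be convex and coercive, with bounded Lipschitz derivatives $\beta_1,\beta_2$. Assume that for all $\xi,\eta\in\R$
\begin{equation}\label{eq:hyp}
\beta_1(\xi)-\beta_2(\eta)\ge\frac rd\bigl(\beta_1(\xi)\beta_2(\eta)\bigr)_+\quad\Longrightarrow\quad\eta-\xi\le m .
\end{equation}
Then there are minimisers $U_i$ of $|Du|(\Omega)+\int_\Omega B_i(h-u)$, $i=1,2$, such that
\[
U_1(x)-U_2(y)\le\omega_h(r)+m
\]
for all $x,y$ outside a null set with $|x-y|\le r$.
\end{proposition}

\begin{proof}
\emph{Step 1: regularisation.} We may assume $0\in\Omega$. Choose smooth convex domains $\Omega_n$ with $\Omega\subset\Omega_n\subset\{\operatorname{dist}(\cdot,\Omega)<1/n\}$. Compose $h$ with the nearest point projection onto $\overline\Omega$ and mollify. This gives smooth functions $h_n$ on $\R^d$, with modulus of continuity at most $\omega_h$ and values in $[\min h,\max h]$, which converge uniformly to $h$ on $\overline\Omega$. Put
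\[
W_n(p):=\sqrt{n^{-2}+|p|^2}+\frac{|p|^2}{2n},
\]
and let $u_{i,n}$ minimise $\int_{\Omega_n}W_n(\nabla u)+B_i(h_n-u)$ in $H^1(\Omega_n)$. If $\xi_i$ is a minimum point of $B_i$, truncation to $[\min h-\xi_i,\max h-\xi_i]$ does not increase this energy. We may therefore take the $u_{i,n}$ uniformly bounded. They solve
\begin{equation}\label{eq:EL}
-\dv\nabla W_n(\nabla u_{i,n})=\beta_i(h_n-u_{i,n})\ \text{ in }\Omega_n,\qquad\partial_\nu u_{i,n}=0\ \text{ on }\partial\Omega_n .
\end{equation}
For fixed $n$ the operator is smooth and uniformly elliptic. Bounded weak solutions of such conormal problems have H\"older continuous gradient up to the boundary \cite[Theorem 2]{Lieberman}. The right-hand side is then Lipschitz, and Schauder theory \cite[Section 6.7]{GT} gives $u_{i,n}\in C^2(\overline{\Omega_n})$.

The energies are bounded, so along a subsequence $u_{i,n}\to U_i$ in $L^1(\Omega)$ and a.e. Since $W_n(p)\ge|p|$, lower semicontinuity and minimality give
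\[
|DU_i|(\Omega)+\int_\Omega B_i(h-U_i)\le\int_\Omega|\nabla w|+B_i(h-w)\qquad\text{for all }w\in C^\infty(\R^d).
\]
Such $w$ are strictly dense in $BV(\Omega)$, so $U_i$ is a minimiser.

\emph{Step 2: the penalty.} Let $\psi_n(\zeta):=rW_n^*(\zeta/r)$, where $W_n^*$ is the Legendre transform. This function is smooth, convex and radial. From $|p|\le W_n(p)\le|p|+\frac1n+\frac{|p|^2}{2n}$ we get
\begin{equation}\label{eq:psi}
\psi_n(\zeta)\le0\ \text{ if }|\zeta|\le r,\qquad
\psi_n(\zeta)\ge\frac n{2r}(|\zeta|-r)_+^2-\frac rn\ \text{ for all }\zeta.
\end{equation}
Moreover, if $p=\nabla\psi_n(\zeta)$, then
\begin{equation}\label{eq:inverse}
D^2W_n(p)\,D^2\psi_n(\zeta)=r^{-1}I .
\end{equation}
Define $\Psi(x,y):=u_{1,n}(x)-u_{2,n}(y)-\psi_n(x-y)$ on $\overline{\Omega_n}\times\overline{\Omega_n}$. For $\sigma>0$ take a maximum point of $\Psi-\sigma(|x|^2+|y|^2)$. If $x\in\partial\Omega_n$, the outer normal derivative in $x$ equals
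\[
-\nabla\psi_n(x-y)\cdot\nu(x)-2\sigma\,x\cdot\nu(x).
\]
This is negative, because $\nabla\psi_n(x-y)$ is a nonnegative multiple of $x-y$ and $\Omega_n$ is convex. That is impossible at a maximum. The same applies to $y$, so the point is interior. Letting $\sigma\to0$ and using $C^2$ regularity up to the boundary, we find a maximum point $(x_n,y_n)$ of $\Psi$ at which $\nabla\Psi=0$ and $D^2\Psi\le0$. The inequality $\Psi(x_n,y_n)\ge\Psi(0,0)$ and \eqref{eq:psi} show that $|x_n-y_n|\le r+O(n^{-1/2})$.

\emph{Step 3: the dimensional term.} At this point
\[
\nabla u_{1,n}(x_n)=\nabla u_{2,n}(y_n)=\nabla\psi_n(x_n-y_n)=:p.
\]
Testing $D^2\Psi\le0$ on the vectors $(\alpha e,\gamma e)$, with $\alpha,\gamma\in\R$ and $e\in\R^d$, yields
\[
\alpha^2D^2u_{1,n}(x_n)-\gamma^2D^2u_{2,n}(y_n)\le(\alpha-\gamma)^2D^2\psi_n(x_n-y_n).
\]
Set $\xi:=(h_n-u_{1,n})(x_n)$, $\eta:=(h_n-u_{2,n})(y_n)$, $a:=\beta_1(\xi)$ and $b:=\beta_2(\eta)$. Multiply by the positive matrix $D^2W_n(p)$ and take the trace. By \eqref{eq:EL} and \eqref{eq:inverse},
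\[
\frac dr(\alpha-\gamma)^2+a\alpha^2-b\gamma^2\ge0\qquad\text{for all }\alpha,\gamma\in\R .
\]
The choice $\alpha=\gamma$ gives $a\ge b$. The determinant of this quadratic form is $\frac dr(a-b)-ab$, and it is nonnegative too. Hence \eqref{eq:hyp} applies and $\eta-\xi\le m$. For $|x-y|\le r$ we conclude from \eqref{eq:psi} that
\[
u_{1,n}(x)-u_{2,n}(y)\le\Psi(x_n,y_n)\le h_n(x_n)-h_n(y_n)+\eta-\xi+\frac rn\le\omega_h(|x_n-y_n|)+m+\frac rn .
\]
It remains to let $n\to\infty$.
\end{proof}

Proposition \ref{prop:twopoint} concerns particular minimisers. To control all solutions of \eqref{eq:P}, we use the product term to absorb a small tilt of the fidelity. Let $(\tilde\lambda_1,\tilde\lambda_2)$ be a second pair of weights, with associated $\tilde\phi$ and $\tilde\beta$, and put $\ell:=\min\{\lambda_1,\tilde\lambda_1\}$.

\begin{proposition}\label{prop:barrier}
Let $h\in C(\overline\Omega)$, and let $r>0$ and $0<\tau<\ell$ satisfy
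\begin{equation}\label{eq:tau}
\max\Bigl\{\frac1{\tilde\lambda_1-\tau}-\frac1{\lambda_1+\tau},\ \frac1{\lambda_1-\tau}-\frac1{\tilde\lambda_1+\tau}\Bigr\}<\frac rd .
\end{equation}
Then there are $U,V\in BV(\Omega)$ with the following properties. For $x,y$ outside a null set with $|x-y|\le r$,
\begin{equation}\label{eq:UV}
U(x)-V(y)\le\omega_h(r)+\ell\Bigl|\frac1{\lambda_2}-\frac1{\tilde\lambda_2}\Bigr|+2\tau\Bigl(1+\frac1{\lambda_2}+\frac1{\tilde\lambda_2}\Bigr).
\end{equation}
If $f,\tilde f\in L^1(\Omega)$, and $u,\tilde u$ are any solutions of \eqref{eq:P} for $(f,\lambda_1,\lambda_2)$ and $(\tilde f,\tilde\lambda_1,\tilde\lambda_2)$, then for all $c,t\in\R$
\begin{align}
\tau\,|\{U+c\le t<u\}|&\le2\lambda_1\,|\{\beta(f-t)>\beta(h+c-t)\}|,\label{eq:upper}\\
\tau\,|\{\tilde u\le t<V-c\}|&\le2\tilde\lambda_1\,|\{\tilde\beta(\tilde f-t)<\tilde\beta(h-c-t)\}|.\label{eq:lower}
\end{align}
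\end{proposition}

\begin{proof}
Define
\[
\beta_1(\xi):=\frac{\phi(\xi+\tau)-\phi(\xi)}\tau+\tau,\qquad
\beta_2(\eta):=\frac{\tilde\phi(\eta)-\tilde\phi(\eta-\tau)}\tau-\tau .
\]
These functions are bounded, Lipschitz and nondecreasing, with $\beta_1\ge\beta+\tau$ and $\beta_2\le\tilde\beta-\tau$. Since $\tau<\ell$, they have coercive nonnegative primitives $B_1,B_2$.

We check \eqref{eq:hyp}. Suppose that $a=\beta_1(\xi)$ and $b=\beta_2(\eta)$ satisfy $a-b\ge\frac rd(ab)_+$. By the mean value theorem for convex functions, $a=q+\tau$ and $b=\tilde q-\tau$, where $q\in\partial\phi(\xi')$ for some $\xi'\le\xi+\tau$, and $\tilde q\in\partial\tilde\phi(\eta')$ for some $\eta'\ge\eta-\tau$.

If $\tilde q=\tilde\lambda_1$, then $0<\tilde\lambda_1-\tau=b\le a\le\lambda_1+\tau$. If $q=-\lambda_1$, then $-\tilde\lambda_1-\tau\le b\le a=\tau-\lambda_1<0$. In either case $ab>0$, so $1/b-1/a\ge r/d$, which contradicts \eqref{eq:tau}. Thus $\tilde q<\tilde\lambda_1$ and $q>-\lambda_1$, and \eqref{eq:subdiff} gives
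\[
\eta-\xi\le2\tau+\tilde q/\tilde\lambda_2-q/\lambda_2 .
\]
From $b\le a$ we have $\tilde q-2\tau\le\min\{q,\tilde q\}\le\ell$ and $q+2\tau\ge\max\{q,\tilde q\}\ge-\ell$. So some $q_0\in[-\ell,\ell]$ satisfies $\tilde q\le q_0+2\tau$ and $q\ge q_0-2\tau$. This proves \eqref{eq:hyp}, with $m$ equal to the last two terms of \eqref{eq:UV}. Proposition \ref{prop:twopoint} now provides $U:=U_1$ and $V:=U_2$.

By Proposition \ref{prop:level} i), the sets $E_1=\{U+c>t\}$ and $E_2=\{u>t\}$ minimise $\G_{g_1}$ and $\G_{g_2}$, where $g_1=\beta_1(h+c-t)$ and $g_2=\beta(f-t)$. We have $g_1-g_2\ge\tau-2\lambda_1\one_N$, where $N$ is the set on the right of \eqref{eq:upper}. Part ii) of that proposition gives \eqref{eq:upper}. The same argument with $E_1=\{\tilde u>t\}$ and $E_2=\{V-c>t\}$ gives \eqref{eq:lower}.
\end{proof}

\section{Well-posedness of the TV-IC model}\label{sec:wp}

\subsection{The Gaussian-salt \& pepper case}

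The following is our main result.

\begin{theorem}\label{thm:main}
Let $f\in L^1(\Omega)$, $0<\lambda_1<\infty$ and $0<\lambda_2\le\infty$.
\begin{enumerate}
\item[i)] If $\Omega\subset\R^d$ is convex and $f$ is jump-free, then \eqref{eq:P} has exactly one solution.
\item[ii)] If $\Omega\subset\R^2$ is a rectangle, then any two solutions of \eqref{eq:P} satisfy
\begin{equation}\label{eq:diam}
\|u_1-u_2\|_{L^\infty(\Omega)}\le\Bigl(j(f)-\frac{\lambda_1}{2\lambda_2}\Bigr)_+ .
\end{equation}
In particular, there is exactly one solution if $j(f)\le\lambda_1/(2\lambda_2)$.
\end{enumerate}
Whenever the solution $u$ is unique and $f_n\to f$ in $L^1(\Omega)$, any solutions $u_n$ for the data $f_n$ converge to $u$ in $L^1(\Omega)$.
\end{theorem}

The last assertion is immediate. The energies for $f_n$ and $f$ differ by at most $\lambda_1\|f_n-f\|_{L^1(\Omega)}$, so $\{u_n\}$ is a minimising sequence for $f$. It is bounded in $BV(\Omega)$, and each of its limit points is a solution.

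\begin{proof}[Proof of i)]
Let $u_1,u_2$ be solutions and let $t<s$. By symmetry it suffices to prove that $D:=\{u_1\le t,\ u_2>s\}$ is negligible. Put $\eps:=(s-t)/4$, fix $M>\max\{|s|,|t|\}+\delta$, and let $f_M$ be the truncation of $f$ to $[-M,M]$. Then $\beta(f-s)=\beta(f_M-s)$ and $\beta(f-t)=\beta(f_M-t)$. By Proposition \ref{prop:jumpfree} ii), for small $r$ there is $h_r\in C(\overline\Omega)$ such that
\[
\omega_{h_r}(r)\le\eps,\qquad|N_r|=o(r),\quad\text{where }N_r:=\{|f_M-h_r|>\eps\}.
\]

Apply Proposition \ref{prop:barrier} with $h=h_r$, with equal pairs of weights, and with $\tau:=\lambda_1^2r/(4d)$. For $r<2d/\lambda_1$ we have $\tau<\lambda_1/2$, so $2\tau/(\lambda_1^2-\tau^2)<2r/(3d)$ and \eqref{eq:tau} holds. For small $r$, \eqref{eq:UV} gives $U\le V+2\eps$ a.e. Hence almost every point satisfies $U+\eps\le s$ or $V-\eps>t$. Up to a null set, therefore,
\[
D\subset\{U+\eps\le s<u_2\}\cup\{u_1\le t<V-\eps\}.
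\]
We use \eqref{eq:upper} at the level $s$ and \eqref{eq:lower} at the level $t$, both with $c=\eps$. The sets on their right-hand sides lie in $N_r$, so
\[
|D|\le\frac{4\lambda_1}{\tau}|N_r|=\frac{16d}{\lambda_1}\,\frac{|N_r|}r\longrightarrow0\qquad\text{as }r\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of ii)]
We normalise $\lambda_1=1$ and assume $j:=j(f)<\infty$. Reflect $f,u_1,u_2$ evenly to the flat torus $\mathbb T$ made of four copies of $\Omega$. The reflected $u_i$ have four times the minimal energy. Every competitor on $\mathbb T$ has at least this energy, as one sees by restricting it to the four copies. So the $u_i$ are minimisers on $\mathbb T$, where we work from now on. The inequality $f^\vee\le f^\wedge+j$ still holds $\Ha^1$-a.e.

Suppose that \eqref{eq:diam} fails. After exchanging $u_1$ and $u_2$ if necessary, there are $t<s$ with
\begin{equation}\label{eq:gap}
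s-t>j-\delta/2
\end{equation}
such that $D:=\{u_1<t,\ u_2>s\}$ has positive measure.

\emph{Step 1: two minimisers of one geometric problem.} Put $g:=\beta(f-t)$, $G:=\{u_1>t\}$ and $E:=G\cup\{u_2>s\}$. By Proposition \ref{prop:level}, both $G$ and $E$ minimise $\G_g$, and $\beta(f-s)=\beta(f-t)$ a.e. in $E\setminus G$. Consequently
\begin{equation}\label{eq:dichotomy}
f\ge s+\delta\quad\text{or}\quad f\le t-\delta\qquad\text{at almost every point of }E\setminus G\supset D.
\end{equation}
The substitution $(f,u_1,u_2,t,s)\mapsto(-f,-u_2,-u_1,-s,-t)$ preserves $D$ and exchanges the two alternatives. We may thus assume that the first holds on a subset of $D$ of positive measure.

Since $|g|\le1$, the sets $G$ and $E$ minimise perimeter up to a volume error. In two dimensions such a set has an open representative which, near each boundary point, is the subgraph of a $C^1$ function \cite[Theorems 21.8 and 28.1]{Maggi}. We use these representatives. Let $A$ be a component of $E\setminus\overline G$ for which $S:=A\cap\{f\ge s+\delta\}$ has positive measure.

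At a point of $A$ where $S$ has neither density $0$ nor density $1$, \eqref{eq:dichotomy} gives $f^\vee\ge s+\delta$ and $f^\wedge\le t-\delta$. By \eqref{eq:gap} such points form an $\Ha^1$-null set. A set with $\Ha^1$-null essential boundary has zero perimeter, by Federer's criterion \cite[4.5.6 and 4.5.11]{Federer}. As $A$ is connected, it follows that
\begin{equation}\label{eq:onA}
f\ge s+\delta\quad\text{and}\quad g=1\qquad\text{a.e. in }A.
\end{equation}
Also $A\ne\mathbb T$, since otherwise $\G_g(G)=0$ and $\G_g(E)=-|\mathbb T|$.

\emph{Step 2: the boundary of $A$.} Split $\partial A$ into
\[
\Gamma:=\partial A\setminus\partial E\subset\partial G,\qquad
\Sigma:=\partial A\setminus\partial G\subset\partial E,\qquad
Z:=\partial A\cap\partial G\cap\partial E .
\]
Near a point of $\Gamma$, the set $A$ coincides with the exterior of $G$. Near a point of $\Sigma$ it coincides with $E$. At a point of $Z$ the two outer normals agree, because $G\subset E$. In a small box about such a point, $G=\{y<w_1(x)\}$ and $E=\{y<w_2(x)\}$, with $w_1\le w_2$ on an interval $I$.

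Within this box, $A$ is the region between the graphs over some of the components of $\{w_1<w_2\}$. If one of these components is relatively compact in $I$, the region over it is a component of $E\setminus\overline G$, and so is all of $A$. In every case, then, at most two components occur. Hence the compact set $Z$ is finite. Near each of its points $A$ consists of one or two cusps, and each cusp has one side in $\Gamma$ and one in $\Sigma$.

\emph{Step 3: curvature.} Write either minimiser locally as $\{y<w(x)\}$. Comparison with $w+\eps\varphi$, for $\varphi\in C^1_c$, shows that the curvature $\kappa:=-(w'/\sqrt{1+w'^2})'$ is a function with $|\kappa|\le1$. In particular $w\in C^{1,1}$. For $\varphi\ge0$ the same comparison gives
\begin{equation}\label{eq:curv}
\int\kappa\varphi\,dx\ge\limsup_{\eps\downarrow0}\frac1\eps\int\!\!\int_{w(x)}^{w(x)+\eps\varphi(x)}g\,dy\,dx .
\end{equation}
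By \eqref{eq:onA}, it follows that $\kappa=1$ on $\Gamma$.

Using \eqref{eq:gap}, choose $c$ with $\delta/2<c<s-t+\delta-j$. Set $\kappa_0:=\beta(c)>1/2$ and $N:=\{f<t+c\}$, so that $g\ge\kappa_0$ outside $N$. On $\Sigma$ we have $f^\vee\ge s+\delta$ by \eqref{eq:onA}, and therefore $f^\wedge>t+c$ at $\Ha^1$-a.e. point. Thus $N$ has density zero at $\Ha^1$-a.e. point of $\Sigma$. By Fubini's theorem and dominated convergence, the part of $N$ in the domain of integration of \eqref{eq:curv} has measure at most
\[
\frac C\eps\int\bigl|N\cap B_{C\eps}(x,w(x))\bigr|\,dx=o(\eps),
\]
the integral being over a neighbourhood of the support of $\varphi$. We conclude that
\begin{equation}\label{eq:kappa}
1/2<\kappa_0\le\kappa\le1\qquad\Ha^1\text{-a.e. on }\Sigma .
\end{equation}

\emph{Step 4: the arcs of $\Gamma$ are short.} As for the free boundary of a planar Cheeger set (compare \cite{LP}), each component of $\Gamma$ has length at most $\pi$. Otherwise it contains a compact arc of a unit circle, of length $L\in(\pi,2\pi)$. In polar coordinates for this arc, add to $G$ the region
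\[
1\le\rho<1+\eps\varphi(\theta),\qquad0<\theta<L,\qquad\varphi(\theta):=\sin(\pi\theta/L).
\]
For small $\eps$ it lies in $A$ up to a null set. The value of $\G_g$ changes by
\[
\int_0^L\Bigl(\sqrt{(1+\eps\varphi)^2+\eps^2\varphi'^2}-1-\eps\varphi-\frac{\eps^2\varphi^2}2\Bigr)d\theta
=\frac{\eps^2}2\int_0^L(\varphi'^2-\varphi^2)\,d\theta+O(\eps^3)<0,
\]
which contradicts minimality. In particular $\Gamma$ has no closed component. It consists of $k\ge0$ arcs, and $A$ has exactly $2k$ cusps.

\emph{Step 5: conclusion.} Cut off each cusp by a short segment. What remains of $\overline A$ is a compact connected flat surface with nonempty, piecewise $C^{1,1}$ boundary. Its Euler characteristic $\chi$ is at most $1$, with equality only for a disc. As the cuts approach the tips, the two exterior angles at each cut sum to $\pi+o(1)$. The Gauss--Bonnet formula therefore gives
\begin{equation}\label{eq:GB}
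\int_\Sigma\kappa\,d\Ha^1-\Ha^1(\Gamma)+2k\pi=2\pi\chi .
\end{equation}
The set $\Sigma$ is nonempty: it borders each cusp if $k\ge1$, and it equals $\partial A$ if $k=0$. By \eqref{eq:kappa} and Step 4, the left-hand side of \eqref{eq:GB} is strictly larger than $k\pi$. Hence $\chi=1$ and $k\le1$. In particular $A$ is a topological disc, and we lift it to the plane.

\begin{itemize}
\item[-] \underline{\smash{Case $k=1$}}: The boundary consists of the two arcs $\Gamma$ and $\Sigma$. Oriented as parts of $\partial G$ and $\partial E$, they leave one cusp in the same direction and end at the other. By \eqref{eq:GB} both turn through the angle $L:=\Ha^1(\Gamma)\le\pi$. Parametrise them by the tangent angle $\theta$. Since their endpoints agree,
\[
\int_0^L\Bigl(\frac1{\kappa(\theta)}-1\Bigr)e^{i(\theta-L/2)}\,d\theta=0,
\]
where $\kappa$ is the curvature of $\Sigma$. Now $\cos(\theta-L/2)>0$ on $(0,L)$ and $\kappa\le1$, so $\kappa=1$ a.e. Then $\Sigma=\Gamma$, although these sets are disjoint.

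\item[-] \underline{\smash{Case $k=0$}}: Now $\partial A=\Sigma$, and \eqref{eq:kappa} and \eqref{eq:GB} give $\Ha^1(\Sigma)\le2\pi/\kappa_0<4\pi$. On the other hand, the inequality $\G_g(E)\le\G_g(E\setminus A)$ and the isoperimetric inequality give
\[
\Ha^1(\Sigma)\le|A|\le\frac{\Ha^1(\Sigma)^2}{4\pi},
\]
so that $\Ha^1(\Sigma)\ge4\pi$.
\end{itemize}
Both cases are impossible, and \eqref{eq:diam} follows.
\end{proof}

\subsection{The Gaussian-Poisson case}

This case is elementary and involves no geometry. We include it in order to determine the admissible data, which may be unbounded and may change sign.

\begin{theorem}\label{thm:GP}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain and $f\in L^1(\Omega)$. The infimum in \eqref{eq:GP} is finite if and only if
\[
f_-\in L^2(\Omega)\qquad\text{and}\qquad f_+\log(1+f_+)\in L^1(\Omega).
\]
In that case it is attained by exactly one pair $(u,v)$. If $f\ge c>0$, then $u\ge c$.
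\end{theorem}

\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

\begin{remark}
In \cite{CDS} the image is also required to satisfy $\log u\in L^1(\Omega)$. By Theorem \ref{thm:GP} this is automatic if $f\ge c>0$. It cannot be imposed in general, since for $f\le0$ the solution is $(u,v)=(0,f)$.
\end{remark}

\section{Stability and recovery of the single noise models}\label{sec:stab}

For discontinuous data, the solution of \eqref{eq:P} can change abruptly with $\lambda_1$, because shapes vanish suddenly \cite{CE,DAG}. On a convex domain this never happens for continuous data.

\begin{theorem}\label{thm:stab}
Let $\Omega\subset\R^d$ be convex, $f\in C(\overline\Omega)$ and $\tilde f\in L^\infty(\Omega)$. Let $u$ and $\tilde u$ be solutions of \eqref{eq:P} for $(f,\lambda_1,\lambda_2)$ and $(\tilde f,\tilde\lambda_1,\tilde\lambda_2)$. Then $u$ has a continuous representative with $\omega_u\le\omega_f$, and
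\begin{equation}\label{eq:stab}
\|u-\tilde u\|_\infty\le\|f-\tilde f\|_\infty+\omega_f\Bigl(d\Bigl|\frac1{\lambda_1}-\frac1{\tilde\lambda_1}\Bigr|\Bigr)+\min\{\lambda_1,\tilde\lambda_1\}\Bigl|\frac1{\lambda_2}-\frac1{\tilde\lambda_2}\Bigr| .
\end{equation}
\end{theorem}

\begin{proof}
Let $e:=\|f-\tilde f\|_\infty$ and $r>d|1/\lambda_1-1/\tilde\lambda_1|$. Then \eqref{eq:tau} holds for all small $\tau$. Apply Proposition \ref{prop:barrier} with $h=f$. The right-hand sides of \eqref{eq:upper} with $c=0$ and of \eqref{eq:lower} with $c=e$ vanish for every $t$. Thus $u\le U$ and $\tilde u\ge V-e$ a.e. Letting $\tau\to0$ along a sequence in \eqref{eq:UV}, we obtain
\[
u(x)-\tilde u(y)\le e+\omega_f(r)+\ell\,|1/\lambda_2-1/\tilde\lambda_2|
\]
for $x,y$ outside a null set with $|x-y|\le r$. Exchanging the two problems while keeping $h=f$ gives the same bound for $\tilde u(x)-u(y)$. Taking $x=y$ and decreasing $r$ proves \eqref{eq:stab}. Taking the two problems equal, $\tilde u=u$ and $r>0$ rational proves the first assertion.
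\end{proof}

The limits of large weights are treated in \cite[Section 5]{CDS} and \cite[Corollary 2.4]{CP}. In the latter the convergence is weak$^*$ in $BV(\Omega)$, and the whole family converges as $\lambda_2\to\infty$ provided that the TV-$L^1$ solution is unique. Theorem \ref{thm:main} verifies this proviso for jump-free data on convex domains. For continuous data we also get uniform rates.

\begin{corollary}
Let $\Omega$ be convex, $f\in C(\overline\Omega)$ and $\lambda_2<\infty$, and let $u$ solve \eqref{eq:P}. Let $u_{L^1}$ and $u_{L^2}$ be the TV minimisers for the fidelities $\lambda_1\|f-\cdot\|_{L^1(\Omega)}$ and $\frac{\lambda_2}2\|f-\cdot\|_{L^2(\Omega)}^2$. Then
\[
\|u-u_{L^1}\|_\infty\le\lambda_1/\lambda_2,\qquad\|u-u_{L^2}\|_\infty\le\omega_f(d/\lambda_1).
\]
\end{corollary}

\begin{proof}
The first bound is \eqref{eq:stab} with $(\tilde\lambda_1,\tilde\lambda_2)=(\lambda_1,\infty)$. By truncation $u_{L^2}$ is bounded. For all large $\tilde\lambda_1$, its optimality condition is then that of \eqref{eq:P} with weights $(\tilde\lambda_1,\lambda_2)$ and $q=\lambda_2(f-u_{L^2})$. Letting $\tilde\lambda_1\to\infty$ in \eqref{eq:stab} gives the second bound.
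\end{proof}

\section{Optimality of the results}\label{sec:examples}

The examples come from calibrations. Let $z$ be a continuous vector field on $\overline\Omega$ with $|z|\le1$, tangent to $\partial\Omega$, whose divergence $g$ satisfies $|g|\le\lambda_1$. Then $\int_\Omega gw\le|Dw|(\Omega)$ for all $w\in BV(\Omega)$. Equality holds for $w=c\one_E$, $c\ge0$, if $z$ is the outer normal of $E$ along $\partial E\cap\Omega$.

In the first three examples $d=2$, $\lambda_1$ is normalised to $1$, and $\delta\ge0$ is arbitrary. By Proposition \ref{prop:level} i) and \eqref{eq:subdiff}, such a function $c\one_E$ solves \eqref{eq:P} whenever
\begin{equation}\label{eq:recipe}
f-c\one_E-\delta g\ \text{ is nonnegative and vanishes outside }\{g=1\}.
\end{equation}
The families of unit arcs used below are of the same kind as those behind non-unique Cheeger sets \cite{LP}.

\subsection{The threshold on rectangles}

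Let $\Omega$ be a rectangle containing the disc $\{|x|<4\}$, and let $E:=\{|x|<2\}$. Take $z=\zeta(|x|)x/|x|$, where $\zeta(\rho)=\rho/2$ on $[0,2]$, $\zeta(\rho)=\cos^2(\pi(\rho-2)/4)$ on $[2,4]$, and $\zeta=0$ beyond. Then $g=\zeta'+\zeta/\rho$ equals $1$ in $E$. Outside $E$ it is Lipschitz, takes values in $[-\pi/4,1/2]$, and has trace $1/2$ on $\partial E$.

For $a>0$ the datum $f:=\delta g+a\one_E$ has $j(f)=a+\delta/2$. By \eqref{eq:recipe}, every $c\one_E$ with $0\le c\le a$ is a solution. So equality occurs in \eqref{eq:diam} for every value of $j(f)$ above the threshold $\lambda_1/(2\lambda_2)$.

\subsection{No positive threshold on general convex domains}

Given $\eps\in(0,1)$, we construct a convex domain and $f\in BV(\Omega)$, with $j(f)\le(1+\delta)\eps$, for which uniqueness fails.

\paragraph{The domain} Identify $\R^2$ with $\mathbb C$, and let $\theta_0:=-\pi/6$ and $X(\theta,\alpha):=\eps e^{i\theta}+e^{i\alpha}$. This map is injective on $\{\theta_0\le\theta\le\alpha\le0\}$, since $|X|$ determines $\alpha-\theta$. Its Jacobian is $\eps\sin(\alpha-\theta)$. Solve $a'=-\eps\cos(a-\theta)$ with $a(\theta_0)=0$, up to the first $\theta_1\in(\theta_0,0)$ at which $a(\theta_1)=\theta_1$. The set
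\[
A:=\{X(\theta,\alpha):\ \theta_0<\theta<\theta_1,\ \theta<\alpha<a(\theta)\}
\]
has three sides. They are the unit arc $\Gamma$ where $\theta=\theta_0$, the arc $\Sigma$ of radius $1+\eps$ where $\alpha=\theta$, and the curve $T(\theta):=X(\theta,a(\theta))$. One computes $T'=\eps\sin(a-\theta)e^{ia}$. Hence $T$ is a concave graph which starts horizontally and meets $\Gamma$ and $\Sigma$ at right angles.

The arcs $\Gamma$ and $\Sigma$ are tangent at their common lower end $p_0=(1+\eps)e^{i\theta_0}$. Continue them downwards by an arc $\Sigma_0$ whose curvature is Lipschitz, lies in $[-1/6,1]$, and equals $1/(1+\eps)$ at $p_0$. We choose it so that the angle of its right-pointing normal stays in $[-\pi/4,0]$ and ends at $0$. For this it suffices to let the curvature fall quickly to $-1/6$ and stay there.

Let $\Omega$ be bounded above by $T$ and its two tangent half-lines, below by the horizontal line through the end of $\Sigma_0$, and far to the left by a vertical segment. This domain is convex. Let $G$ and $E$ be its parts to the left of $\Sigma_0\cup\Gamma$ and of $\Sigma_0\cup\Sigma$. Then $E\setminus G=A$ up to a null set.

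\paragraph{The calibration} We define $z$ on three pieces.
\begin{itemize}
\item[-] In $A$, let $z(X(\theta,\alpha)):=e^{i\alpha}$. This is the unit normal to a foliation by unit circles, so $g=1$. It is tangent to $T$.

\item[-] In $G$, let $(\nu_1(y),\nu_2(y))$ and $\kappa(y)=\nu_2'(y)$ be the normal and curvature of $\Sigma_0\cup\Gamma$ at height $y$. Put $z:=(\zeta(x)\nu_1(y),\chi(x)\nu_2(y))$. Here $\chi$ and $\zeta$ are smooth and increase from $0$ to $1$, with $\chi=1$ near the curve, $\zeta=1$ on the support of $\chi$, $\zeta'\le1$, and $\zeta=0$ on the left side of $\Omega$. Then $g=\zeta'\nu_1+\chi\kappa\in[-1,1]$.

\item[-] Outside $E$, let $\nu$ and $\kappa$ refer to $\Sigma_0\cup\Sigma$. For $0\le s\le3$ we have $1+s\kappa\ge1/2$. The parallel curves at distance $s$ are therefore graphs over the $y$-axis. They move to the right as $s$ grows, and their ends slide along $\partial\Omega$. For $p\in\Sigma_0\cup\Sigma$ put $z(p+s\nu(p)):=\eta(s)\nu(p)$, where $\eta(s):=\cos^2(\pi s/6)$, and let $z=0$ beyond $s=3$. Then $g=\eta'+\eta\kappa/(1+s\kappa)\in[-\frac\pi6-\frac13,1]$.
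\end{itemize}
The field $z$ is continuous, is tangent to $\partial\Omega$, and is the outer normal of both $G$ and $E$. The function $g$ is piecewise Lipschitz. It jumps only across $\Sigma$ and across the horizontal segment to the left of $p_0$, each time by at most $\eps$. Thus $f:=\delta g+\eps\one_E$ has $j(f)\le(1+\delta)\eps$. By \eqref{eq:recipe}, both $\eps\one_G$ and $\eps\one_E$ are solutions.

\subsection{Smooth data on a non-convex domain}

Choose $\chi\in C_c^\infty(-3,3)$ and $\zeta\in C_c^\infty(-5,5)$ with values in $[0,1]$, such that $\chi=1$ on $[-2,2]$, $\zeta=1$ on $[-3,3]$ and $|\zeta'|\le1$. Let $b$ solve $b'=\chi b/\sqrt{1-b^2}$ on $[-5,5]$ with $b(5)=1/2$. Put
\[
\Omega:=\{|x|<5,\ |y|<b(x)\},\qquad z:=\bigl(\zeta(x)\sqrt{1-y^2},\ \chi(x)y\bigr).
\]
The field is tangent to $\partial\Omega$. It vanishes near the corners, which may therefore be rounded off. Its divergence $g=\zeta'\sqrt{1-y^2}+\chi$ is smooth, lies in $[-1,1]$, and equals $1$ for $|x|\le2$. For $-1\le c\le0$, the field $z$ is the outer normal of $E_c:=\{x<c+\sqrt{1-y^2}\}$.

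Let $F:\R\to[0,1]$ be smooth, with $F=1$ for $x\le1$ and $F=0$ for $x\ge2$. By \eqref{eq:recipe}, all the functions $\one_{E_c}$ solve \eqref{eq:P} for the smooth datum $f:=\delta g+F(x)$. So convexity cannot be removed from Theorem \ref{thm:main} i).

\subsection{The constant in the stability estimate}

Let $d\ge1$, $\lambda_2=\infty$ and $\lambda_1>d$. Take $f=(1-|x|)_+$ on a convex domain containing $\{|x|<2\}$, and $z=\zeta(|x|)x/|x|$ with $\zeta(\rho)=\min\{\lambda_1\rho/d,\,1,\,(2-\rho)_+\}$. Then $|g|\le\lambda_1$. The function $u:=\min\{f,1-d/\lambda_1\}$ satisfies $\int_\Omega gu=|Du|(\Omega)$, and $g=\lambda_1$ where $u<f$. Hence $u$ is the solution. Two such solutions differ by $d|1/\lambda_1-1/\tilde\lambda_1|$ at the origin, which is equality in \eqref{eq:stab}.

\section{Conclusions and outlook}

For salt \& pepper and Gaussian noise, uniqueness in the TV-IC model depends on the jumps of the datum together with the shape of the domain. A rectangle tolerates jumps up to $\lambda_1/(2\lambda_2)$. On a general convex domain, the absence of jumps suffices but their smallness does not. On a non-convex domain even smooth data can have many solutions.

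We have not settled the following questions:
\begin{itemize}
\item the threshold for boxes in dimension $d\ge3$, where the Gauss--Bonnet argument is unavailable;
\item the threshold for a given convex planar domain other than a rectangle, such as a disc;
\item uniqueness for higher-order regularisers or in the presence of blur, where the comparison principle is lost.
\end{itemize}

\begin{appendices}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:level}]
i) The fidelity is convex and continuous on $L^1(\Omega)$. The characterisation therefore follows from the sum rule for subdifferentials and the one-homogeneity of the total variation. It implies that $\int_\Omega q=0$ and $\G_q\ge0$. The coarea and layer-cake formulas then give $\G_q(\{u>t\})=0$ for a.e. $t$. Approximating $t$ from above and using lower semicontinuity extends this to every $t$. By monotonicity, $g\ge q$ on $\{u>t\}$ and $g\le q$ on $\{u\le t\}$. So $\{u>t\}$ minimises both terms of $\G_g(E)=\G_q(E)+\int_E(q-g)$.

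ii) Submodularity of the perimeter gives
\[
\bigl[\G_{g_1}(E_1\cup E_2)-\G_{g_1}(E_1)\bigr]+\bigl[\G_{g_2}(E_1\cap E_2)-\G_{g_2}(E_2)\bigr]+\int_{E_2\setminus E_1}(g_1-g_2)\le0 .
\]
Both brackets are nonnegative, and all the claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:GP}]
Under the two conditions on $f$, the pair $(1,-f_-)$ has finite energy. Conversely, let $(u,v)$ have finite energy and put $w:=f-v\in L^1(\Omega)$. Then $f_-\le|v|$ and $f_+\le w+|v|$. Choosing $p=\frac1d\log(1+w)$ in \eqref{eq:KL} gives
\[
\tfrac1d\,w\log(1+w)\le K(w,u)+(1+w)^{1/d}u .
\]
The right-hand side is integrable, by H\"older's inequality and the embedding $BV(\Omega)\subset L^{d/(d-1)}(\Omega)$. Both conditions follow.

Along a minimising sequence, $|Du|(\Omega)$ and $\|v\|_{L^2(\Omega)}$ are bounded. So is $\|u\|_{L^1(\Omega)}$, since $p=-1$ in \eqref{eq:KL} gives $(1-e^{-1})u\le K(w,u)+w$. With the constraints included, the energy is convex and, by Fatou's lemma, lower semicontinuous on $L^1(\Omega)\times L^2(\Omega)$. It is thus weakly lower semicontinuous, and a minimiser exists.

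The energy is jointly convex and contains the term $\|v\|^2_{L^2(\Omega)}$, so all minimisers share the same $v$ and $w$. Where $w>0$, the function $K(w,\cdot)$ is strictly convex, so $u$ is unique there. For a.e. $x$, the value $w(x)$ minimises $\frac{\lambda_1}2(f(x)-\cdot)^2+\lambda_2K(\cdot,u(x))$ on $[0,\infty)$. If $u(x)>0$, this function has slope $-\infty$ at $0$. Hence $u=0$ where $w=0$, and uniqueness follows.

Finally, let $f\ge c>0$. The value of the pointwise minimisation just described is a nonnegative convex function of $u(x)$ which vanishes at $f(x)$. It is therefore nonincreasing on $[0,c]$. So $\max\{u,c\}$, with its pointwise optimal $v$, is also a minimiser, and it must equal $u$.
\end{proof}

\section{Jump-free functions}\label{app:jumpfree}

\begin{proposition}\label{prop:jumpfree}
Let $\Omega$ be bounded, open and convex.
\begin{enumerate}
\item[i)] A function is jump-free if it lies in $C(\overline\Omega)$, or in $W^{1/p,p}(\Omega)$ with $1\le p<\infty$, or in $BV(\Omega)$ with $\Ha^{d-1}(J_f)=0$.
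\item[ii)] Let $f$ be bounded and jump-free, and let $\eps>0$. For small $r>0$ there are $h_r\in C(\overline\Omega)$ with $\omega_{h_r}(r)\le\eps$ and $|\{|f-h_r|>\eps\}|=o(r)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Denote the left-hand side of \eqref{eq:jumpfree} by $\mu(\eps,R)$.

i) If $f$ is uniformly continuous, then $\mu(\eps,R)=0$ for small $R$. If $f\in W^{1/p,p}(\Omega)$ with $p>1$, then
\[
\frac{\mu(\eps,R)}{R^{d+1}}\le\eps^{-p}\iint_{\{|x-y|<R\}}\frac{|f(x)-f(y)|^p}{|x-y|^{d+1}}\,dx\,dy\longrightarrow0 .
\]

Now let $f\in BV(\Omega)$ with $\Ha^{d-1}(J_f)=0$, which covers $p=1$. Fix a unit vector $e$. For a.e. $y\in e^\perp$, the slice $f_y(t)=f(y+te)$ is a $BV$ function without jumps on a bounded interval, hence uniformly continuous. Its variation $V(y)$ satisfies $\int V\,dy\le|Df|(\Omega)$. For both facts see \cite[Theorems 3.103 and 3.108]{AFP}. The quantity
\[
\rho^{-1}\bigl|\{t:|f_y(t+\rho)-f_y(t)|>\eps\}\bigr|
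\]
is at most $V(y)/\eps$ and vanishes for small $\rho$. By dominated convergence, its integral over $y$ and $e$ tends to $0$ with $\rho$. Polar coordinates now give \eqref{eq:jumpfree}.

ii) Let $|f|\le M$. By convexity, $|\Omega\cap B_R(x)|\ge cR^d$ for $x\in\overline\Omega$ and $R\le1$. Let $h(x)$ be the mean of $f$ over $\Omega\cap B_R(x)$. The numerator and denominator of this mean have Lipschitz constants $CMR^{d-1}$ and $CR^{d-1}$. So $h$ has Lipschitz constant at most $C'M/R$. Taking $R:=C'Mr/\eps$ gives $\omega_h(r)\le\eps$. Moreover,
\[
\frac\eps2\,|\{|f-h|>\eps\}|\le\int_\Omega\Bigl(|f-h|-\frac\eps2\Bigr)_+dx\le\frac{2M}{cR^d}\,\mu(\eps/2,R)=o(R)=o(r).\qedhere
\]
\end{proof}

\end{appendices}

\begin{thebibliography}{99}\small

\bibitem{Allard} W.~K. Allard. Total variation regularization for image denoising, I. Geometric theory. \emph{SIAM J. Math. Anal.}, 39:1150--1190, 2007.

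\bibitem{AFP} L.~Ambrosio, N.~Fusco, and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem{BS} K.~Bessas and G.~Stefani. Non-local $BV$ functions and a denoising model with $L^1$ fidelity. arXiv:2210.11958.

\bibitem{CDS} L.~Calatroni, J.~C. De Los Reyes, and C.-B. Sch\"onlieb. Infimal convolution of data discrepancies for mixed noise removal. \emph{SIAM J. Imaging Sci.}, 10:1196--1233, 2017. Statements are quoted from arXiv:1611.00690 (November 2016).

\bibitem{CP} L.~Calatroni and K.~Papafitsoros. Analysis and optimisation of a variational model for mixed Gaussian and Salt \& Pepper noise removal. arXiv:1809.08991.

\bibitem{CCN07} V.~Caselles, A.~Chambolle, and M.~Novaga. The discontinuity set of solutions of the TV denoising problem and some extensions. \emph{Multiscale Model. Simul.}, 6:879--894, 2007.

\bibitem{CCN11} V.~Caselles, A.~Chambolle, and M.~Novaga. Regularity for solutions of the total variation denoising problem. \emph{Rev. Mat. Iberoam.}, 27:233--252, 2011.

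\bibitem{CL} A.~Chambolle and M.~{\L}asica. Inclusion and estimates for the jumps of minimizers in variational denoising. arXiv:2312.01900.

\bibitem{CE} T.~F. Chan and S.~Esedo\=glu. Aspects of total variation regularized $L^1$ function approximation. \emph{SIAM J. Appl. Math.}, 65:1817--1837, 2005.

\bibitem{DAG} V.~Duval, J.-F. Aujol, and Y.~Gousseau. The TVL1 model: a geometric point of view. \emph{Multiscale Model. Simul.}, 8:154--189, 2009.

\bibitem{Federer} H.~Federer. \emph{Geometric Measure Theory}. Springer, 1969.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, second edition, 1983.

\bibitem{Kennington} A.~U. Kennington. Power concavity and boundary value problems. \emph{Indiana Univ. Math. J.}, 34:687--704, 1985.

\bibitem{Korevaar} N.~J. Korevaar. Convex solutions to nonlinear elliptic and parabolic boundary value problems. \emph{Indiana Univ. Math. J.}, 32:603--614, 1983.

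\bibitem{Kuwada} K.~Kuwada. Space-time Wasserstein controls and Bakry--Ledoux type gradient estimates. \emph{Calc. Var. Partial Differential Equations}, 54:127--161, 2015.

\bibitem{LP} G.~P. Leonardi and A.~Pratelli. On the Cheeger sets in strips and non-convex domains. arXiv:1409.1376.

\bibitem{Lieberman} G.~M. Lieberman. Boundary regularity for solutions of degenerate elliptic equations. \emph{Nonlinear Anal.}, 12:1203--1219, 1988.

\bibitem{Maggi} F.~Maggi. \emph{Sets of Finite Perimeter and Geometric Variational Problems}. Cambridge University Press, 2012.

\bibitem{Mercier} G.~Mercier. Continuity results for TV-minimizers. arXiv:1605.09655.

\bibitem{Porretta} A.~Porretta. On the regularity of the total variation minimizers. arXiv:1909.01695.

\bibitem{ROF} L.~I. Rudin, S.~Osher, and E.~Fatemi. Nonlinear total variation based noise removal algorithms. \emph{Physica D}, 60:259--268, 1992.

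\bibitem{Toader} B.~Toader, J.~Boulanger, Y.~Korolev, M.~O. Lenz, J.~Manton, C.-B. Sch\"onlieb, and L.~Mure\c{s}an. Image reconstruction in light-sheet microscopy: spatially varying deconvolution and mixed noise. arXiv:2108.03642.

\bibitem{Valkonen} T.~Valkonen. The jump set under geometric regularisation. Part 1: Basic technique and first-order denoising. arXiv:1407.1531.

\end{thebibliography}

\end{document}
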